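# On the Gap between Graph Neural Networks and Graph-Augmented MLPs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

As functions on rooted graphs, Graph Neural Networks (GNNs) are more expressive than Graph-Augmented Multi-Layer Perceptrons (GA-MLPs), by a margin that grows exponentially with depth. This is the main result of Chen, Chen and Bruna, who prove it by two inductive enumerations of trees. We give a proof that needs neither. We fix the features in the interior of one tree and change only its leaves. A GA-MLP registers how many leaves have changed, while a GNN, by counting attributed walks, finds where they are. The pigeonhole principle then gives the separation. The same observation shows that GA-MLPs cannot count attributed walks.

## 1 Introduction

A GNN alternates between passing messages along edges and transforming them nonlinearly. A GA-MLP does all of its propagation with fixed linear operators and leaves the learning to node-wise functions. This makes it cheaper to train, and raises the question of what is lost.

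Chen, Chen and Bruna (2021), cited below as CCB, answer this by comparing the equivalence classes that the two families induce on rooted graphs. GNNs of depth $K$ induce doubly-exponentially many classes, and the standard GA-MLPs only poly-exponentially many. Their central result, Proposition 5, treats general equivariant linear operators. It asserts that exponentially many GA-MLP classes each meet doubly-exponentially many GNN classes.

Their proof grows trees one level at a time while maintaining a prescribed number of nodes with each feature on each level. In this work, we show that the last level alone has enough room for the separation, and that the feature counts need not be prescribed.

The contributions are:

- A self-contained proof of the separation, using one lemma about changing a leaf and one application of the pigeonhole principle.
- Short proofs of the accompanying results on numbers of classes, VC dimension and attributed walks. Together these cover Propositions 3–6 and Corollary 1 of CCB.
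- A treatment of two points that the original argument leaves open: maximum degree $3$, and whether the GA-MLP classes it produces are distinct.

## 2 Related Works

**The original proof.** CCB count GNN classes by an induction over aggregation trees (their Lemma 3). For the separation, a second induction counts trees with given feature counts on each level (Lemma 4). Its inductive step sorts the path types by multiplicity and solves a constrained integer completion problem (Lemma 5). Both counts are transferred to GNNs through the correspondence with the Weisfeiler-Lehman (WL) test (Xu et al., 2019; Morris et al., 2019). None of these steps is used here.

We do keep two ideas of CCB: an equivariant linear operator weights all nodes on one level of a symmetric tree equally, and nodes can be told apart by the features on the path leading to them. Appendix C is their walk-type argument with a cruder count, and Appendix E adapts their example for attributed walks.

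**GA-MLP-type models.** Examples include SGC (Wu et al., 2019) and SIGN (Rossi et al., 2020). Zhang et al. (2022) use the class counts of CCB to compare GNNs with plain MLPs. We know of no proof of the separation other than the original one.

**Walks and the expressive power of GNNs.** That GNNs determine attributed walk counts is noted by CCB, and Kriege (2022) studies the relation between such counts and WL. Geerts et al. (2021) and Geerts and Reutter (2022) bound the power of degree-normalized architectures by WL. We prove the two easy facts of this kind that we need.

## 3 Background

### 3.1 Notations

Graphs are finite, simple and undirected, with degrees at most $m$. Each node $v$ has a degree $d_v$ and a feature $X_v$ in a finite alphabet $\mathcal X$. We assume that $m\ge3$ and $|\mathcal X|\ge2$, and call two of the features $0$ and $1$. A *labeling* is an assignment of features to nodes. A *rooted graph* is a labeled graph with a distinguished node $i$.

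Let $A$ and $D$ be the adjacency and degree matrices. For fixed $\alpha,\beta\in\mathbb R$, put $\tilde A=D^{-\alpha}AD^{-\beta}$, with zero rows and columns at isolated nodes. Throughout, $K\ge1$ and

$$N=2^{K-1},\qquad \Omega_K=\{I,\tilde A,\dots,\tilde A^K\}.$$

Asymptotics are in $K$, with $m$ and $\mathcal X$ fixed.

A walk $(i,i_1,\dots,i_K)$ from the root *spells* the word $X_{i_1}\cdots X_{i_K}$. Walks may backtrack. For $w\in\mathcal X^K$, the *attributed walk count* $f_w$ is the number of walks from the root that spell $w$.

### 3.2 Graph Neural Networks (GNNs)

A depth-$K$ GNN starts from the states $H^{(0)}_v=X_v$. For $k=1,\dots,K$, it computes $H_v^{(k)}$ as a function of $H_v^{(k-1)}$ and the multiset of the neighbors' previous states. Its output is the state $H_i^{(K)}$ of the root. As in CCB, the update functions and widths are unrestricted. Two rooted graphs are in the same *depth-$K$ GNN class* if every such network gives them the same output.

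### 3.3 Graph-Augmented Multi-Layer Perceptrons (GA-MLPs)

An *equivariant linear operator* $\omega$ assigns to each adjacency matrix $A$ a real matrix $\omega(A)$ of the same size, with $\omega(\Pi A\Pi^\top)=\Pi\,\omega(A)\,\Pi^\top$ for all permutation matrices $\Pi$. Given a family $\Omega$ of such operators, a GA-MLP outputs

$$\rho\Big(\big(\textstyle\sum_v\omega(A)_{iv}\,\varphi(X_v)\big)_{\omega\in\Omega}\Big),$$

where $\varphi$ and $\rho$ are learnable functions. Two rooted graphs are in the same *$\Omega$-class* if their outputs agree for all $\varphi$ and $\rho$.

Define the *signature* $\sigma$ of a rooted graph by

$$\sigma_{\omega,x}=\sum_{v:\,X_v=x}\omega(A)_{iv}\qquad(\omega\in\Omega,\ x\in\mathcal X).$$

The input of $\rho$ is $(\sum_x\sigma_{\omega,x}\varphi(x))_\omega$, which is $\sigma$ itself when $\varphi$ is the one-hot encoding. Hence *two rooted graphs are in the same $\Omega$-class exactly when their signatures agree.*

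## 4 Expressive Power as Functions on Rooted Graphs

We begin with the total numbers of classes, which are bounded in Appendices B and C.

**Proposition 1** (CCB, Proposition 3). *There are at least $3^N=3^{2^{K-1}}$ depth-$K$ GNN classes.*

**Proposition 2** (CCB, Proposition 4). *The number of $\Omega_K$-classes is at most $\exp(O(K^{m+1}))$.*

**Corollary 1** (CCB, Corollary 1). *On rooted graphs, depth-$K$ GNNs have VC dimension at least $3^N$, and GA-MLPs with $\Omega_K$ have VC dimension at most $\exp(O(K^{m+1}))$.*

Lemma 3 of CCB has the explicit bound $(m-1)^{2^K-1}$ in place of $3^N$. Its base is larger, but both are $\exp(\Theta(2^K))$, and their proposition asserts only doubly-exponential growth.

To treat general operators, let $B$ be the tree of depth $K$ in which the root has three children, every other non-leaf node has two, and all leaves have depth $K$. Its maximum degree is $3$. Everything below also holds with larger numbers of children, provided that they depend only on the depth and respect the degree bound.

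A *branch* of $B$ is a child of the root together with its descendants. Let $R=R(\Omega)\ge1$ be the number of $\Omega$-classes among the labelings of $B$ that are $0$ outside the third branch. The main result is proved in Appendix D.

**Proposition 3** (the separation; CCB, Proposition 5). *Let $\Omega$ be any family of equivariant linear operators. Every labeling of the third branch extends to at least $3^N/(2N+1)$ labelings of $B$ that lie in a single $\Omega$-class and in pairwise different depth-$K$ GNN classes. This yields $R$ distinct $\Omega$-classes, each meeting at least $3^N/(2N+1)$ depth-$K$ GNN classes. Moreover:*

1. *$R>2^{j-1}$ if some operator in $\Omega$ has a nonzero entry from the root of $B$ to a node of depth $j\ge1$. In particular, $R>2^{K-1}$ if some operator reaches the leaves.*
2. *$R>2^{K(K-1)/2}$ if $\Omega=\Omega_K$.*
3. *For every $\Omega$, we have $R\ge(M/|\mathcal X|)^{1/m}$, where $M$ is the number of $\Omega$-classes among all labelings of $B$.*

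*Conversely, every depth-$(K+1)$ GNN class is contained in one $\Omega_K$-class.*

No locality assumption on $\Omega$ is needed. For $K\ge3$, the bound $3^N/(2N+1)$ exceeds the bound $2^{N-1}$ in Lemma 4 of CCB. Two further comparisons with the original are needed.

**The number of classes.** CCB state that there are exponentially many such classes for every $\Omega$. This cannot hold literally, because $\Omega=\{I\}$ induces only $|\mathcal X|$ classes. Their proof gives exponentially many disjoint sets of labelings of a tree of the above kind, each inside one $\Omega$-class, and does not check that these classes differ. Proposition 3 also gives such sets for every $\Omega$, one for each labeling of the third branch. By item 3, whenever their sets do occupy exponentially many classes, ours do too on the same tree. Items 1 and 2 show that this happens for the usual $K$-hop operators.

**The degree bound.** CCB use full $m$-ary trees, which have nodes of degree $m+1$. Passing to $(m-1)$-ary trees repairs this for $m\ge4$, but for binary trees the hypothesis of their Lemma 4 cannot be met when $K\ge2$. The tree $B$ covers $m=3$ as well.

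Finally, a single walk count already lies in the gap, as we show in Appendix E. The number $R$ is the same as above.

**Proposition 4** (CCB, Proposition 6). *For every $w\in\mathcal X^K$, the function $f_w$ is constant on each depth-$K$ GNN class. If $K\ge2$, then for every family $\Omega$ of equivariant linear operators there are $R$ distinct $\Omega$-classes on each of which $f_w$ takes at least $2^{K-1}+1$ values.*

## 5 Conclusions

The gap between GNNs and GA-MLPs is already present on the last level of one tree. The leaves store a vector with $2^{K-1}$ entries, of which a GNN reads every entry and a GA-MLP at most the sum. Attributed walk counts are the only ability of GNNs that this uses.

Linearity of the operators is essential. A depth-$K$ GNN with injective updates is itself a nonlinear equivariant operator, and using it for augmentation makes the two partitions coincide. The extension to arbitrary nonlinear operators stated in Appendix A of the arXiv version of CCB therefore fails, and we do not claim it.

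## A Counting walks and changing a leaf

**Lemma 1.** *One depth-$K$ GNN computes all the counts $f_w$, $w\in\mathcal X^K$.*

*Proof of Lemma 1:* Let $P_x$ be the diagonal indicator matrix of the nodes with feature $x$. Then

$$f_{x_1\cdots x_K}=(AP_{x_1}\cdots AP_{x_K}\mathbf 1)_i.$$

If every node keeps its feature in its state, multiplication by $AP_x$ takes one layer, since it is a sum over the neighbors with feature $x$. Use one coordinate of the state for each word. $\square$

In a labeling of $B$, the *address* of a leaf is the word formed by the features of its ancestors at depths $1,\dots,K-1$. Changing the features of leaves does not affect any address.

**Lemma 2.** *In any labeling of $B$, change the feature of one leaf from $y$ to $x\ne y$.*

*(a) The signature changes by a vector $\Delta_{y\to x}$ that depends neither on the leaf nor on the labeling.*

*(b) For $u\in\mathcal X^{K-1}$, the count $f_{ux}$ increases by one if $u$ is the address of the leaf, and is unchanged otherwise.*

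*Proof of Lemma 2:* (a) Swaps of sibling subtrees are automorphisms of the unlabeled tree $B$. They fix the root, and their compositions take any node to any other node of the same depth. By equivariance, $\omega(A)_{iv}$ therefore has a common value $\lambda_j(\omega)$ on the nodes $v$ of depth $j$. So the change adds $\lambda_K(\omega)$ to $\sigma_{\omega,x}$, subtracts it from $\sigma_{\omega,y}$, and does nothing else.

(b) The leaf is at distance $K$ from the root, so the only walk of length $K$ from the root that visits it is the direct path. If the leaf has address $u$, this walk spelled $uy$ before the change and spells $ux$ after it. $\square$

## B Proof of Proposition 1

The root and the first two branches of $B$ contain a complete binary tree of depth $K$. Name its nodes by binary words, so that the root is the empty word and the children of $u$ are $u0$ and $u1$.

Let $Y$ be a labeling of the third branch, and let $z\in\{0,1,2\}^N$ have its entries indexed by $u\in\{0,1\}^{K-1}$. Define the labeling $T(z,Y)$ of $B$ as follows.

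- Each node of the binary tree at depth $1,\dots,K-1$ gets the last letter of its name.
- For each $u\in\{0,1\}^{K-1}$, the first $z_u$ of the two leaves $u0,u1$ get feature $1$.
- The third branch is labeled by $Y$, and all remaining nodes get feature $0$.

The leaves $u0$ and $u1$ have address $u$. Thus $T(z,Y)$ arises from $T(0,Y)$ by changing, for each $u$, exactly $z_u$ leaves of address $u$ from $0$ to $1$. By Lemma 2(b),

$$f_{u1}(T(z,Y))=f_{u1}(T(0,Y))+z_u .\tag{1}$$

For fixed $Y$, the GNN of Lemma 1 therefore gives different outputs on all $3^N$ trees $T(z,Y)$. $\square$

## C Proof of Proposition 2 and Corollary 1

For $1\le k\le K$, the coordinate $\sigma_{\tilde A^k,x}$ is the sum of

$$d_i^{-\alpha}\,(d_{i_1}\cdots d_{i_{k-1}})^{-\alpha-\beta}\,d_{i_k}^{-\beta}$$

over the walks $(i,i_1,\dots,i_k)$ with $X_{i_k}=x$. Let the *type* of a walk record $d_i$, $d_{i_k}$, $X_{i_k}$, and how often each of $1,\dots,m$ occurs among $d_{i_1},\dots,d_{i_{k-1}}$. The type determines $k$, $x$ and the summand.

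There are at most $m^2|\mathcal X|K^m$ types, and at most $m^K$ walks of each type. The numbers of walks of each type, together with $X_i$, determine the signature. The number of $\Omega_K$-classes is thus at most

$$|\mathcal X|\,(m^K+1)^{m^2|\mathcal X|K^m}=\exp(O(K^{m+1})).$$

This argument does not use $m\ge3$ or $|\mathcal X|\ge2$.

For the corollary, a shattered set contains at most one member of each class, which gives the upper bound. For the lower bound, fix $Y$. By (1), the last layer of a GNN can recover $z$ from $T(z,Y)$ and output any function of it. So these $3^N$ trees are shattered. $\square$

## D Proof of Proposition 3

**The separation.** The signature is a sum of contributions of the nodes. Let $s(Y)$ be the contribution of the third branch under the labeling $Y$. By the definition of $R$, the function $s$ takes exactly $R$ values. By Lemma 2(a),

$$\sigma(T(z,Y))=c+s(Y)+\Big(\sum_u z_u\Big)\Delta_{0\to1},\tag{2}$$

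where $c$ depends on neither $z$ nor $Y$.

The sum $\sum_u z_u$ lies in $\{0,\dots,2N\}$, so some value $q$ is attained by at least $3^N/(2N+1)$ vectors $z$. For each $Y$, the corresponding trees $T(z,Y)$ lie in one $\Omega$-class by (2), and in pairwise different GNN classes by (1). Their common signature $c+s(Y)+q\Delta_{0\to1}$ takes $R$ values as $Y$ varies.

**The bounds on $R$.** Let $Y$ give feature $1$ to $n_j$ nodes at depth $j$, for $j=1,\dots,K$, and feature $0$ to the others. Each $n_j$ can be chosen freely in $\{0,\dots,2^{j-1}\}$, and

$$s(Y)_{\omega,1}=\sum_{j=1}^K\lambda_j(\omega)\,n_j .$$

1. If $\lambda_j(\omega)\ne0$, varying $n_j$ alone gives $2^{j-1}+1$ values.
2. We have $\lambda_k(\tilde A^k)>0$, and $\lambda_j(\tilde A^k)=0$ for $j>k$. So $s(Y)$ determines $n_1,\dots,n_K$ in turn, and $R\ge\prod_{j=1}^K(2^{j-1}+1)>2^{K(K-1)/2}$.
3. All branches have the same shape and the same weights $\lambda_j$, so each has $R$ possible contributions to the signature. There are at most $m$ branches, and the root has at most $|\mathcal X|$ possible contributions. Hence $M\le|\mathcal X|R^m$.

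**The converse.** Let $h^{(0)}_v$ be the one-hot encoding of $X_v$, and put $h^{(k)}=\tilde A^kh^{(0)}$. In its first layer, a GNN can store $d_v$ and $h_v^{(0)}$ at each node $v$. In layer $k+1$ it can append

$$h^{(k)}_v=\sum_{v'\text{ adjacent to }v}d_v^{-\alpha}\,d_{v'}^{-\beta}\,h^{(k-1)}_{v'}.$$

After $K+1$ layers the root holds $(h_i^{(0)},\dots,h_i^{(K)})$, which is its signature for $\Omega_K$. Rooted graphs in one depth-$(K+1)$ GNN class therefore have the same signature. This argument also holds for every $m$ and $\mathcal X$. $\square$

## E Proof of Proposition 4

The first claim follows from Lemma 1. For the second, write $w=x_1\cdots x_K$ and choose a feature $y\ne x_K$. In the first two branches of $B$, give feature $x_j$ to the nodes of depth $j<K$ and feature $y$ to the leaves. Then give the top node of the second branch a feature other than $x_1$. Label the third branch by $Y$ and all remaining nodes by $0$.

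The leaves of the first branch have address $x_1\cdots x_{K-1}$, and those of the second do not. Each branch has at least $N$ leaves. For $a\in\{0,\dots,N\}$, change $a$ leaves of the first branch and $N-a$ leaves of the second from $y$ to $x_K$.

By Lemma 2(b), this increases $f_w$ by exactly $a$. By Lemma 2(a), the new signature is $c'+s(Y)+N\Delta_{y\to x_K}$, where $c'$ depends on neither $a$ nor $Y$. Each of the $R$ values of $s(Y)$ thus gives a different $\Omega$-class on which $f_w$ takes at least $N+1$ values. $\square$
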